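# Sharp Convergence Theorems for Maximum Entropy Estimates of Risk-Neutral Densities with Arbitrary Strikes

Claude

*Autonomous unpublished manuscript*

**Abstract** The Principle of Maximum Entropy selects one density among those that reproduce the price of an asset and of finitely many call options with a common expiry. We determine when this estimate recovers the underlying risk-neutral density as the strikes become dense. The strikes may be spaced arbitrarily and the density may vanish, so the data need not be strictly convex. For every density with finite mean, the estimates converge in $L^1$, and at each interior price where the second derivative of the call price function exists and is positive. On a bounded price domain we find two thresholds. First, the estimates converge almost everywhere whenever the density has finite entropy, and no integrability condition of smaller order than $t\ln t$ suffices. Second, they converge uniformly, at the optimal rate, whenever the density is Lipschitz, while under any weaker modulus of continuity they can be unbounded. The uniform bound also gives an order-optimal method for noisy quotes on equally spaced strikes.

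**Keywords** Financial mathematics, risk-neutral probability density, maximum entropy method, almost everywhere convergence, splines with arbitrary knots.

**Mathematics Subject Classification (2020)** Primary 91G80, Secondary 41A15, 41A25, 42B25

## 1 Introduction

We consider the recovery of the **risk-neutral density** $f$ of an asset from call option prices. Breeden and Litzenberger ([1], 1978) showed that $f$ is the second derivative of the call price with respect to the strike. For a finite set of strikes $\Delta$, Buchen and Kelly ([2], 1996) proposed the Maximum Entropy Principle (MEP): among the densities that match the data, take the one of greatest entropy. We call it $p_\Delta$.

Borwein *et al.* ([3], 2003) justified this construction for strictly convex data. Bose and Murray ([4], 2014) extended it to all data that can be generated by a density. They showed that a butterfly spread of price zero marks an interval of *impossible prices*, and that $p_\Delta$ is piecewise exponential once these intervals are removed. Thus $p_\Delta$ exists for every $f$ and every $\Delta$, and one can ask in full generality whether it approximates $f$.

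Partial answers are known. Borwein and Lewis ([5], 1991) proved $L^1$ convergence of MEP estimates on a finite measure space, for increasing families of constraints and densities of finite entropy. Their uniform error bounds concern smooth, strictly positive densities. For spline moments, Stone ([6], 1990) and Barron and Sheu ([7], 1991) obtained rates when $\ln f$ is bounded and the knots are suitably regular. Neri and Schneider ([8], 2013) exploited the tridiagonal structure of the Buchen–Kelly problem and gave numerical examples with increasing sets of strikes. Lee *et al.* ([9], 2024) proved uniform consistency for Lipschitz densities in a related problem. There the mass and mean of each interval between strikes are known, so the intervals decouple.

The linear analogue, orthogonal projection onto splines, is well understood. With arbitrary knots it converges uniformly for all continuous functions and almost everywhere for all integrable ones; see Ciesielski ([10], 1963), Shadrin ([11], 2001) and Passenbrunner and Shadrin ([12], 2014).

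The purpose of this article is to give the corresponding theory for $p_\Delta$, with arbitrary strikes and no lower bound on $f$. Both linear theorems turn out to be false for the MEP, which can create tall spikes where $f$ vanishes. Write $|\Delta|$ for the largest gap between strikes. We prove the following.

1. For every density with finite mean, $p_\Delta\to f$ in $L^1$ as the strikes become dense. Moreover, $p_\Delta(x)$ converges to the Breeden–Litzenberger value at every interior price where that value exists and is positive (Theorem 3.1 and Corollary 3.1).
2. On a bounded domain, the uniform error is at most an absolute constant times $|\Delta|\operatorname{Lip}(f)$. It is $O(|\Delta|^2)$ if $f$ has a non-negative extension to $\mathbb R$ with bounded second derivative (Theorem 4.1). Under any modulus of continuity weaker than Lipschitz, the estimates can be unbounded (Theorem 4.2).
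3. On a bounded domain, $p_\Delta\to f$ almost everywhere if $\int f\ln^+f<\infty$ (Theorem 5.1). Under any integrability condition of smaller order, the estimates can diverge on a set of positive measure (Theorem 5.2).

In Section 2 we write the constraints as a nonlinear three-term recurrence and derive inequalities for it that remain valid when $\ln p_\Delta$ is arbitrarily steep. We also give an example of a spike. Sections 3, 4 and 5 treat the three items in turn. Each positive result comes from applying the inequalities at a strike where a suitable quantity is maximal. Section 6 lists some open questions.

## 2 The MEP Density and Its Nodal Equations

### 2.1 Notation and Definitions

Let $I=[0,K[$ with $K\le\infty$, and take the interest rate to be zero. A **strike set** $\Delta$ consists of points $0=k_0<k_1<\dots<k_m<K$, with $m\ge1$. The strike $0$ represents the asset itself. A probability measure $\mu$ on $I$ with finite mean generates the data
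$$d_i=\int(x-k_i)^+\,d\mu(x),\qquad 0\le i\le m.$$
The data are **consistent** if some probability density generates them. Except in Theorem 3.1 we take $d\mu=f\,dx$, so consistency is automatic. The MEP density $p=p_\Delta$ minimizes $\int_I p\ln p$ among probability densities with these data.

The **nodes** are the strikes, together with $k_{m+1}:=K$ if $K<\infty$. We write $i\sim j$ for adjacent nodes. The interval between them is a **cell**, of length $\delta_{ij}$, and $|\Delta|$ is the largest cell length.

Let $h_i$ be the hat function which is linear on each cell, equal to $1$ at $k_i$ and to $0$ at the other nodes. If $K=\infty$, extend each $h_i$ as a constant beyond $k_m$. The butterfly prices $\eta_i:=\int h_i\,d\mu$ are determined by the data, so $\int h_ip=\eta_i$.

**Proposition 2.1 (Bose and Murray [4, Theorems 3.1, 3.2, 4.1 and Lemma 4.2])** *For consistent data, $p_\Delta$ exists and is unique. There are numbers $P_i\ge0$, with $P_i>0$ if and only if $\eta_i>0$, such that*
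$$p_\Delta\big((1-t)k_i+tk_j\big)=P_i^{1-t}P_j^{\,t}\qquad(i\sim j,\ 0<t<1).\tag{1}$$
*If $K=\infty$ and $d_m>0$, then $p_\Delta(x)=P_me^{-\theta(x-k_m)}$ for $x>k_m$, with some $\theta>0$. If $d_m=0$, it vanishes there.*

We use this version of $p_\Delta$, with $p_\Delta(k_i):=P_i$. Formula (1) gives the value zero on the impossible price intervals.

Call every node **regular**, except $k_m$ when $K=\infty$. Define
$$A(P,Q):=2\int_0^1(1-t)P^{1-t}Q^t\,dt,\qquad a_{ij}:=2\int_0^1(1-t)f\big((1-t)k_i+tk_j\big)\,dt.$$
For regular $i$ put $\sigma_i:=\sum_{j\sim i}\delta_{ij}$ and $b_i:=2\eta_i/\sigma_i$. The constraint at a regular node is the **nodal equation**
$$\sum_{j\sim i}\delta_{ij}A(P_i,P_j)=2\eta_i=\sigma_ib_i.\tag{2}$$
When $d\mu=f\,dx$, this also equals $\sum_{j\sim i}\delta_{ij}a_{ij}$. At every node, $\delta_{ij}A(P_i,P_j)\le2\eta_i$.

These relations are preserved by affine changes of the price variable, and by multiplying $\mu$ and $p$ by the same constant. We rescale freely. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

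### 2.2 Inequalities for Adjacent Cells

The function $A$ is continuous on $[0,\infty[^2$, homogeneous of degree one, and zero if $PQ=0$. It is strictly increasing in each variable when $P,Q>0$.

**Lemma 2.1** *Let $P,Q>0$ and $\ell=\ln(P/Q)$.*

(a) $\min\{P,Q\}\le A(P,Q)\le(2P+Q)/3$.

(b) $P\,A(Q,P)\le A(P,Q)^2$.

(c) *The ratio $A(P,Q)/A(Q,P)$ is a strictly increasing function of $\ell$, equal to $1$ at $\ell=0$.*

(d) *If $\ell\ge1$, then*
$$\frac{P}{2\ell}\le A(P,Q)\le\frac{2P}{\ell},\qquad \frac{P}{2\ell^2}\le A(Q,P)\le\frac{2P}{\ell^2}.$$

*Proof* Part (a) follows from $\min\{P,Q\}\le P^{1-t}Q^t\le(1-t)P+tQ$. For the rest take $P=1$, so that
$$A(P,Q)=\int_0^12(1-t)e^{-\ell t}\,dt,\qquad A(Q,P)=\int_0^12te^{-\ell t}\,dt.$$

(b) We have $A(P,Q)^2-A(Q,P)=\int_0^2e^{-\ell t}v(t)\,dt$, where $v$ is the convolution square of $2(1-t)\mathbf 1_{[0,1]}$ minus $2t\mathbf 1_{[0,1]}$. Both terms are probability densities with mean $2/3$, so $v$ annihilates affine functions. On $[0,1]$ we compute $v(t)=\frac23t(3-6t+t^2)$. Hence $v\le0$ on $[3-\sqrt6,1]$ and $v\ge0$ elsewhere. Subtract from $e^{-\ell t}$ its affine interpolant at $3-\sqrt6$ and $1$. By convexity the difference has the same sign as $v$, so the integral is non-negative.

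(c) If $\rho$ is the ratio, then $1/(1+\rho)$ is the mean of the density proportional to $e^{-\ell t}$ on $[0,1]$. This mean decreases strictly in $\ell$.

(d) The quantities $\ell A(P,Q)/2=1-(1-e^{-\ell})/\ell$ and $\ell^2A(Q,P)/2=\int_0^\ell se^{-s}ds$ increase to $1$. Both exceed $1/4$ at $\ell=1$. □

We shall also use the inequality
$$\Big(\int_0^\infty\varphi\Big)^2\le2M\int_0^\infty t\varphi(t)\,dt\qquad\text{if }0\le\varphi\le M.\tag{3}$$
It holds because the left side equals $2\int_0^\infty\varphi(t)\int_0^t\varphi(s)\,ds\,dt$.

**Lemma 2.2** *Let $i\sim j$. Then*

(a) $\delta_{ij}A(P_i,P_j)\le2\eta_j+\min\{\delta_{ij}P_i,\ (8\delta_{ij}P_i\eta_j)^{1/2}\}$.

*Suppose also that $j$ is regular and $P_i,P_j>0$. Let $l$ be the other neighbour of $j$, and put $P_l=0$ if there is none.*

(b) $P_i^2\,b_j\le A(P_i,P_j)^2\max\{P_i,P_l\}$.

(c) *If $P_l\ge P_i$, then $P_i\le A(P_i,P_j)(\eta_i+\eta_l)/\eta_j$.*

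(d) *If $0<\Theta\le P_l$ and $1\le X\le(\Theta\delta_{jl}/(4\eta_j))^{1/2}$, then $P_j\le\Theta e^{-X}$.*

*Proof* (a) If $P_j\ge P_i$, then $\delta_{ij}A(P_i,P_j)\le\delta_{ij}A(P_j,P_i)\le2\eta_j$. Otherwise $p\le P_i$ on the cell. Then $A(P_i,P_j)\le P_i$, and (3) gives $A(P_i,P_j)^2\le4P_iA(P_j,P_i)\le8P_i\eta_j/\delta_{ij}$.

(b) Put $s=\max\{1,P_l/P_i\}$. By (2) and monotonicity, $b_j\le A(sP_j,sP_i)=sA(P_j,P_i)$. Apply Lemma 2.1(b).

(c) By Lemma 2.1(c), $\rho:=A(P_i,P_j)/A(P_j,P_i)\le A(P_l,P_j)/A(P_j,P_l)$. Multiplying the nodal equation at $j$ by $\rho$ gives
$$2\rho\eta_j\le\delta_{ij}A(P_i,P_j)+\delta_{jl}A(P_l,P_j)\le2\eta_i+2\eta_l.$$
Also $P_i\le\rho A(P_i,P_j)$ by Lemma 2.1(b).

(d) By Lemma 2.1(d), $A(P_j,\Theta)\le2\eta_j/\delta_{jl}\le\Theta/(2X^2)\le A(\Theta e^{-X},\Theta)$. □

### 2.3 On Spikes near Impossible Prices

*Example 2.1* Let $r,w,R>0$ satisfy $w\ge4r$ and $rw\le R^2/32$. Take the consecutive nodes
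$$a-2R,\quad a-R,\quad a,\quad a+r,\quad a+R,\quad a+2R,\quad a+3R,\quad a+4R,$$
and label the middle four $0,1,2,3$. On $[a-2R,a+4R]$ let $f$ be the sum of two symmetric tents. One has base $[a,a+r]$ and height $w$; the other has base $[a+R,a+3R/2]$ and height $R$. Then
$$\eta_0=\eta_1=rw/4,\qquad \eta_2=3R^2/16,\qquad \eta_3=R^2/16.$$
By (2) and Lemma 2.2(a), $2\eta_2\le2RP_2+2\eta_1+2\eta_3$, so $P_2\ge\Theta:=R/16$. Lemma 2.2(d) now gives $P_1\le\Theta e^{-X}$ with $X=R/(32rw)^{1/2}$.

The prices in $]a-2R,a[$ are impossible, so the equation at node $0$ is $A(P_0,P_1)=w/2$. With $H=\max\{P_0,\Theta\}$ we get $w/2\le A(H,He^{-X})\le2H/X$. Thus $H\ge wX/4>\Theta$, and therefore
$$p_\Delta(a)\ge\frac R{23}\Big(\frac wr\Big)^{1/2}.\tag{4}$$
The empty cell between the tents forces $P_1$ to be exponentially small. The mass of the small tent is then pushed into a spike at $a$, which can be tall even when $w$ is tiny.

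## 3 Convergence where the Density is Positive

Here $K\le\infty$. Let $F$ be the distribution function of $\mu$. The right derivative of the call price function is $F-1$, so $F'(x)$ is the Breeden–Litzenberger value at $x$.

**Theorem 3.1 (The MEP recovers the Breeden–Litzenberger value)** *Let $\mu$ be a probability measure on $I$ with finite mean. Suppose that $F'(x)$ exists and lies in $]0,\infty[$ at some $x\in\,]0,K[$. Let $\Delta_n$ be strike sets with consistent data such that $\operatorname{dist}(\cdot,\Delta_n)\to0$ uniformly on a neighbourhood of $x$. Then $p_{\Delta_n}(x)\to F'(x)$.*

*Proof* Rescale so that $F'(x)=1$. Let $U$ be a small closed interval centred at $x$, inside the interior of the given neighbourhood. For large $n$ the nodes in $U$ are regular, and their $\sigma_i$ tend uniformly to zero. Integration by parts gives
$$2\eta_i-\sigma_i=-2\int h_i'(y)\big(F(y)-F(x)-(y-x)\big)\,dy=o\big(|x-k_i|+\sigma_i\big)\tag{5}$$
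as $|x-k_i|+\sigma_i\to0$. For $\Lambda\ge1$ put
$$G_n(\Lambda):=\{i:\ k_i\in U,\ |x-k_i|\le\Lambda\sigma_i\}.$$
By (5), $b_i\to1$ uniformly on $G_n(\Lambda)$. For large $n$, both ends of a cell containing $x$ belong to $G_n(1)$.

*Step 1: boundedness.* Fix $\Lambda$ and let $i$ maximize $P_i$ over $G_n(\Lambda)$. Choose $j\sim i$ with $\delta_{ij}\ge\sigma_i/2$, and let $l$ be the other neighbour of $j$. Then $A(P_i,P_j)\le2b_i$ and $\sigma_i\le2\sigma_j$. Both $k_j$ and $k_l$ lie within $3\Lambda\sigma_j$ of $x$. Hence they lie in $U$ for large $n$, and $b_j\to1$.

If $P_l\le P_i$, Lemma 2.2(b) gives $P_i\le4+o(1)$. If $P_l>P_i$, then $l\notin G_n(\Lambda)$, so $\sigma_l<3\sigma_j$. By (5), $(\eta_i+\eta_l)/\eta_j\le5+o(1)$, and Lemma 2.2(c) gives $P_i\le10+o(1)$.

*Step 2: identification of the limit.* Call a sequence of nodes $i=i(n)$, defined along a subsequence, *admissible* if $i(n)\in G_n(\Lambda)$ for some fixed $\Lambda$. Let $S$ be the set of limits of $P_{i(n)}$ along admissible sequences. By Step 1, $\emptyset\ne S\subset[0,10]$. Put $u=\sup S$ and $v=\inf S$.

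Take an admissible sequence with $P_i\to P$. After passing to a subsequence, for each of the two neighbours $j$ we have $\delta_{ij}/\sigma_i\to w_j$, and $\sigma_j/\sigma_i$ converges in $[0,\infty]$.

If the latter limit is positive, then $j$ is eventually admissible, and we may assume $P_j\to Q_j\in S$. If it is zero, then $w_j=0$ and $\eta_j=o(\sigma_i)$ by (5). In that case Lemma 2.2(a) shows that $\delta_{ij}A(P_i,P_j)=o(\sigma_i)$. Dividing (2) by $\sigma_i$ and passing to the limit, we obtain
$$\sum_{w_j>0}w_jA(P,Q_j)=1,\qquad\sum_jw_j=1.$$
Thus $A(P,v)\le1\le A(P,u)$ for all $P\in S$. By continuity,
$$A(u,v)\le1\le A(v,u).$$
It follows that $v>0$, and Lemma 2.1(c) gives $u\le v$. Hence $u=v=1$. By (1), $p_{\Delta_n}(x)$ lies between the values at the ends of its cell, so it tends to $1$. □

**Corollary 3.1** *Let $f$ be any probability density on $I$ with finite mean. If $\operatorname{dist}(y,\Delta_n)\to0$ for every $y\in I$, then $\|p_{\Delta_n}-f\|_1\to0$.*

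*Proof* The distance functions are $1$-Lipschitz, so they converge locally uniformly. By Theorem 3.1, $p_{\Delta_n}\to f$ almost everywhere on $\{f>0\}$. Therefore $\|p_{\Delta_n}-f\|_1=2\int(f-p_{\Delta_n})^+\to0$ by dominated convergence. □

*Remark 3.1* Theorem 3.1 allows atoms and singular parts. For example, if $\mu$ has full support, its data are strictly convex and hence consistent [3, 4].

## 4 Uniform Convergence and the Lipschitz Threshold

### 4.1 An Error Bound for Arbitrary Strikes

Suppose that $f$ is the restriction to $I$ of a locally Lipschitz function $\mathbb R\to[0,\infty[$, also denoted $f$. Put
$$\Omega(t):=t\sup_{|s|\le t}\|f'(\cdot+s)-f'\|_{L^\infty(\mathbb R)}.$$
Then $\Omega(t)\le2t\operatorname{Lip}(f)$. If $f'$ is Hölder of order $\alpha-1$, with $1<\alpha\le2$, then $\Omega(t)=O(t^\alpha)$.

An unbounded domain requires a tail term. If $K=\infty$ and $\pi_f:=\int_{k_m}^\infty f>0$, put
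$$\tau:=\sup_{x\ge k_{m-1}}f(x),\qquad T:=\tau\ln\big(e+\tau d_m/\pi_f^2\big).$$
In all other cases put $T:=0$.

**Theorem 4.1 (Uniform error bound)** *There is an absolute constant $C$ such that, for every such density $f$ with finite mean and every strike set $\Delta$,*
$$\sup_I|p_\Delta-f|\le C\big(\Omega(|\Delta|)+T\big).$$

*Proof* The case $K=\infty$, $\pi_f=0$ has the same nodal equations as the bounded domain $[0,k_m[$, so we treat it as bounded. By rescaling, it suffices to show that $|p-f|\le C$ when $|\Delta|=1$ and $\Omega(1)+T\le1$.

For almost every $x$ and all $s$, we then have
$$0\le f(x+s)\le f(x)+sf'(x)+|s|+s^2/2.$$
Optimizing in $s$ gives the Glaeser-type inequality $|f'|\le1+\sqrt{2f}$. Consequently $g:=\sqrt{1+f}$ is $1$-Lipschitz. Write $g_i=g(k_i)$ and $Y_i=\sqrt{P_i}$.

*Step 1: if $i\sim j$ and $j$ is regular, then*
$$a_{ij}^2\le(g_i+16)^2\,b_j.\tag{6}$$
Suppose first that $g_i\ge6$. Then $a_{ij}\le(g_i+1)^2$ and $b_j\ge(g_i-2)^2-1\ge(g_i-3)^2$. Since $(g_i+1)^2/(g_i-3)\le g_i+11$, (6) follows.

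If $g_i<6$, then $f<64$ and $|f'|\le16$ on the support of $h_j$. Let $M$ be the maximum of $f$ on the cell between $k_i$ and $k_j$. By (3),
$$a_{ij}^2\le4Ma_{ji}.\tag{7}$$
Also $a_{ji}\le2b_j/\delta_{ij}$. So if $M\le32\delta_{ij}$, then $a_{ij}^2\le256b_j$. If $M>32\delta_{ij}$, then $f(k_j)\ge M/2$, and $f\ge M/4$ within distance $M/64$ of $k_j$. Since cells have length at most $1$, this gives $b_j\ge M^2/256\ge a_{ij}^2/256$.

*Step 2: $Y_i\le g_i+C$ at every node.* It suffices to consider a node $i$ maximizing $Y_i-g_i$. We may assume $P_i>0$.

If $i$ is regular, (2) provides $j\sim i$ with
$$a_{ij}>0,\qquad A(P_i,P_j)\le a_{ij}.\tag{8}$$
In particular $\eta_j>0$. Whenever (8) holds with $j$ regular, Lemma 2.2(b) and (6) give $Y_i^2\le(g_i+16)\max\{Y_i,Y_l\}$. Maximality gives $Y_l\le Y_i+2$. Hence $Y_i\le g_i+18$, which completes this step on a bounded domain.

If $K=\infty$, the cases $i=m$ and $j=m$ remain. Let $\pi_p=\int_{k_m}^\infty p$. The exponential tail gives $P_m=\pi_p^2/d_m$, and the constraint at $k_m$ reads
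$$\delta_{m,m-1}\big(A(P_m,P_{m-1})-a_{m,m-1}\big)=2(\pi_f-\pi_p).\tag{9}$$
Put $Q=\pi_f^2/d_m$. By (3), $Q\le2\tau$; also $\tau\le T\le1$.

Suppose $i=m$. If $\pi_p\le\pi_f$, then $P_m\le Q\le2$. Otherwise (9) gives (8) with the regular node $j=m-1$, and the previous argument applies.

Suppose instead that (8) holds with $j=m$. If $\pi_p\le\pi_f$, then $A(P_j,P_i)\ge a_{ji}$ by (9). Lemma 2.1(b) and (7) give $P_i\le a_{ij}^2/a_{ji}\le4\tau$. If $\pi_p>\pi_f$, then $P_m\ge Q$, so $A(P_i,Q)\le\tau$. Put $\ell=\ln(P_i/Q)$. For $\ell\le1$ we have $P_i\le2e\tau$. For $\ell>1$, Lemma 2.1(d) gives $Qe^\ell=P_i\le2\tau\ell$. Since $\ell\le e^{\ell/2}$, this implies $\ell\le2\ln(2\tau/Q)$, and so $P_i\le CT\le C$.

*Step 3: $Y_i\ge g_i-C$ at every node.* At a regular node, (2), Lemma 2.1(a) and Step 2 give
$$(g_i-1)^2-1\le b_i\le\tfrac23P_i+\tfrac13(g_i+C)^2.$$
Thus $P_i\ge g_i^2-Cg_i$, which implies the claim. At the non-regular node it is trivial, since $g_m\le\sqrt2$.

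*Step 4: linearization.* Steps 2 and 3 show that $|Y_i-Y_j|\le C$ for $i\sim j$. Hence
$$0\le(1-t)P_i+tP_j-P_i^{1-t}P_j^{\,t}\le(Y_i-Y_j)^2\le C.$$
For the middle inequality, add the same expression at $1-t$ and use the arithmetic–geometric mean inequality.

So on each cell $p$ is within $C$ of its linear interpolant. The same holds for $f$, because $\Omega(1)\le1$. Put $e_i=P_i-f(k_i)$. Since $\int h_i(p-f)=0$, each regular node satisfies
$$\Big|\frac23e_i+\frac13\sum_{j\sim i}\frac{\delta_{ij}}{\sigma_i}e_j\Big|\le C.\tag{10}$$
We finish with the diagonal dominance argument of Ciesielski [10]. If $|e_i|$ is largest at a regular node, (10) gives $\max|e_i|\le3C$. At the non-regular node, $|e_m|\le C$ by Step 2. Beyond that node, $p\le P_m\le C$ and $f\le1$. □

*Remark 4.1* On a bounded domain, the order $|\Delta|^\alpha$, $1\le\alpha\le2$, cannot be improved in the worst case by any method. Indeed, add to the uniform density a smooth bump of height proportional to $|\Delta|^\alpha$, supported in the longest cell and orthogonal to affine functions. The data do not change.

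*Remark 4.2* For a fixed lognormal density, $\pi_f^2/d_m\sim f(k_m)$ as $k_m\to\infty$. In the Black–Scholes model with $|\Delta|\le1$ and $k_m$ large, the error on the whole half-line is therefore $O(|\Delta|^2+f(k_m))$.

Since Theorem 4.1 needs no lower bound on $f$, it can be applied to repaired data. The quotes below need not be convex.

**Corollary 4.1 (Noisy quotes)** *Let $K<\infty$, let $f$ be as above, and let the nodes be equally spaced. Suppose $|\tilde d_i-d_i|\le\varepsilon$ for all $i$. Put $\kappa=12\varepsilon/|\Delta|^2$ and*
$$\hat d_i:=\frac{\tilde d_i+\kappa(K-k_i)^2/2}{1+\kappa K}.$$
*The data $\hat d_i$ are consistent, and their MEP density $\hat p$ satisfies*
$$\sup_I|\hat p-f|\le C\,\Omega(|\Delta|)+C\big(1+K\sup_If\big)\,\varepsilon/|\Delta|^2.$$

*Proof* Let $s$ be the linear spline on these nodes with $\int_Is=0$ and $\int_I(x-k_i)^+s=\tilde d_i-d_i$. Expressing the hat functions as second differences of call payoffs gives $(2/\sigma_i)|\int h_is|\le4\varepsilon/|\Delta|^2$. By diagonal dominance, $|s|\le\kappa$.

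Extend $s$ to $\mathbb R$ by constants. Then $\hat f=(f+s+\kappa)/(1+\kappa K)$ is non-negative on $\mathbb R$, and on $I$ it is a probability density with data $\hat d_i$. Its value of $\Omega(|\Delta|)$ exceeds that of $f$ by at most $4\kappa$. Apply Theorem 4.1 to $\hat f$ and use $|\hat f-f|\le\kappa(2+Kf)$. □

If $\Omega(t)=O(t^\alpha)$ with $1\le\alpha\le2$, a spacing of order $\varepsilon^{1/(\alpha+2)}$ gives the error $O(\varepsilon^{\alpha/(\alpha+2)})$. This order is optimal in the worst case: a bump as in Remark 4.1, of width $t$ and height $t^\alpha$, changes all call prices by only $O(t^{\alpha+2})$.

### 4.2 Failure below Lipschitz Regularity

**Theorem 4.2** *Let $K=1$. Let $\omega$ be a concave modulus of continuity with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are a density $f$ with modulus of continuity $O(\omega)$ and nested strike sets $\Delta_n$ such that $|\Delta_n|\to0$ and $\sup_Ip_{\Delta_n}\to\infty$.*

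*Proof* For each $n\ge2$, place a copy of Example 2.1 on $[2^{-n},2^{1-n}]$, with $R=2^{-n}/6$, $r=r_n$ and $w=\omega(r_n)$. Choose $r_n$ so small that the conditions of the example hold and the right side of (4) exceeds $n$.

Let $f$ be the sum of all the tents, normalized to have mass one. By concavity of $\omega$, the tents have modulus $O(\omega)$ uniformly in $n$. Their supports are disjoint, so $f$ has modulus $O(\omega)$.

Let $\Delta_n$ consist of $0$, the nodes of copies $2,\dots,n$, and the multiples of $2^{-n}$ in $[2^{1-n},1[$. These sets are nested and $|\Delta_n|\le2^{-n}$. Copy $n$ contains only its own eight nodes, so (4) applies to it, up to the fixed normalizing factor. □

## 5 Almost Everywhere Convergence and the Entropy Threshold

Theorem 3.1 says nothing about the set $\{f=0\}$, and Example 2.1 shows that spikes occur there. We now show that finite entropy confines their effect to a null set.

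**Theorem 5.1 (Almost everywhere convergence)** *Let $K<\infty$, and let $f$ be a density with $\int f\ln^+f<\infty$. There is a null set, depending only on $f$, outside which $p_\Delta(x)\to f(x)$ as $|\Delta|\to0$.*

The proof is completed in Section 5.2. Throughout this section we take $K=1$ and write $d\nu=f\,dx$.

### 5.1 Three Maximal Functions

For $y\in[0,1]$ define
$$M(y):=\sup_J\frac{\nu(J)}{|J|},\qquad N(y):=\sup_J\frac{|J|}{\nu(J)},\qquad L(y):=\sup_z\frac{(z-y)^2\,\nu(J_{yz})}{\int_{J_{yz}}(z-t)^2\,d\nu(t)}.$$
Here $J$ runs over the non-degenerate subintervals of $[0,1]$ containing $y$. The interval $J_{yz}$ has ends $y$ and $z\in[0,1]$, and we require $\nu(J_{yz})>0$.

The function $M$ is the Hardy–Littlewood maximal function, and $1/N$ is the minimal function of Cruz-Uribe and Neugebauer ([13], 1995). The function $L$ is large when a nearly empty interval separates $y$ from a concentration of mass.

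**Lemma 5.1** *If $\int f\ln^+f<\infty$, then $\Psi:=L+N^{2/3}+\ln(e+M)$ belongs to $L^1(\nu)$.*

*Proof* We have $f\ln(e+M)\le f\ln(e+f)+M$, and $M\in L^1[0,1]$ by the Hardy–Littlewood theorem for $L\log L$ [14, Chapter I]. A finite cover by intervals has a subcover of multiplicity at most two, so $\nu\{N>t\}\le2/t$. Thus $N^{2/3}\in L^1(\nu)$. It remains to treat $L$, and by symmetry we may restrict its supremum to $z>y$.

*Step 1: telescoping the entropy.* Let $q$ be the quantile function of $\nu$, extended to $\mathbb R$ by $q(u+1)=q(u)+1$. It is strictly increasing, and $q'=1/f(q)$ almost everywhere on $[0,1]$. Hence $\int_0^1\ln q'=-H$, where $H:=\int f\ln f<\infty$. Put
$$\mathcal E(\tau):=\int_0^1\ln\frac{q(v)-q(v-\tau)}{\tau}\,dv.$$
Jensen's inequality gives $\mathcal E(\tau)\le0$. Together with $q(v)-q(v-\tau)\ge\int_{v-\tau}^vq'$, it also gives $\mathcal E(\tau)\ge-H$.

For $\tau=2^{-n}$, $n\ge3$, and $0\le s\le15$, put $\gamma_s(v)=q(v-s\tau)-q(v-(s+1)\tau)$. Let $\gamma=\sum_s\gamma_s$ and
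$$\Gamma_\tau:=\ln\frac{\gamma}{16}-\frac1{16}\sum_{s=0}^{15}\ln\gamma_s\ \ge0.$$
By periodicity, $\int_0^1\Gamma_\tau=\mathcal E(16\tau)-\mathcal E(\tau)$. Therefore $\sum_\tau\int_0^1\Gamma_\tau\le4H$.

Put $\Lambda=16^{32}$ and $V_\tau=\{v\in[0,1]:\gamma(v)\ge\Lambda\gamma_0(v)\}$. Since $\Gamma_\tau\ge\frac1{16}\ln(\gamma/\gamma_0)-\ln16$, we have $\Gamma_\tau\ge\frac1{32}\ln(\gamma/\gamma_0)$ on $V_\tau$. Thus
$$\sum_\tau\int_{V_\tau}\ln(\gamma/\gamma_0)\,dv\le128H.\tag{11}$$

*Step 2: a pointwise bound.* Put $S(u,v)=\int_u^v(q(v)-q(s))^2\,ds$. We claim that, for $0<u<1$,
$$L(q(u))\le8\Lambda^2+64\sum_\tau\int_{V_\tau}\mathbf 1_{\{2\tau\le v-u\le16\tau\}}\frac{(q(v)-q(u))^2}{S(u,v)}\,dv.\tag{12}$$
Let $y=q(u)<z$ and $\kappa=\nu([y,z])>0$. The quotient defining $L$ is
$$\lambda=\kappa(z-y)^2/S_0,\qquad S_0:=\int_u^{u+\kappa}(z-q(s))^2\,ds.$$
Suppose $\lambda>8\Lambda^2$. Since $S_0\ge\frac\kappa2(z-q(u+\kappa/2))^2$, we obtain
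$$z-q(u+\kappa/2)\le(z-y)/(2\Lambda).$$
Choose $\tau$ with $8\tau\le\kappa<16\tau$, and let $u+\kappa-\tau<v<u+\kappa$. Then $v-\tau\ge u+\kappa/2$ and $q(v)\le z$. Hence
$$\gamma_0(v)\le\frac{z-y}{2\Lambda},\qquad \gamma(v)\ge q(v)-q(u)\ge\frac{z-y}2,\qquad S(u,v)\le S_0.$$
It follows that $v\in V_\tau$ and $\lambda\le64\tau(q(v)-q(u))^2/S(u,v)$. Averaging over these $v$ proves (12).

*Step 3: integration.* The quotient in (12) equals $-\partial_u\ln S(u,v)$ for almost every $u$. For $v\in V_\tau$, its integral over $v-16\tau\le u\le v-2\tau$ is
$$\ln\frac{S(v-16\tau,v)}{S(v-2\tau,v)}\le\ln\frac{16\tau\gamma^2}{\tau\gamma_0^2}\le3\ln\frac{\gamma}{\gamma_0}.$$
By Tonelli's theorem and (11), $\int L\,d\nu=\int_0^1L(q(u))\,du\le C(1+H)$. □

### 5.2 A Pointwise Bound for the MEP Density

**Proposition 5.1** *For $x\in I$ and a strike set $\Delta$, put*
$$E=E(x,|\Delta|):=\sup_B\frac{\int_B\Psi\,d\nu}{|B|+\operatorname{dist}(x,B)},$$
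*where $B$ runs over the subintervals of $[0,1]$ with $0<|B|\le|\Delta|$. Then $p_\Delta(x)\le C(E+E^3)$.*

*Proof* For each node with $\eta_i>0$, choose an adjacent cell carrying at least half of the integral $\eta_i=\int h_i\,d\nu$. Let $B_i$ be a segment of that cell, with one end at $k_i$, which carries exactly half of the cell's contribution. Both $B_i$ and the rest of the cell have $\nu$-measure at least $\eta_i/4$.

Put $r_i=|B_i|$ and $D_i=|x-k_i|+r_i$. Then
$$\frac{\eta_i}{D_i}\le\frac{\eta_i}{D_i}\inf_{B_i}\Psi\le4E.\tag{13}$$
We shall estimate
$$Z:=\max_{\eta_i>0}\frac{P_ir_i}{D_i}.$$

*Step 1: reduction to $Z$.* Suppose $p(x)>0$. Take a closed cell containing $x$, and let $k_i$ be its end with the larger nodal value. If $|x-k_i|\le r_i$, then $p(x)\le P_i\le2Z$. Otherwise, since $p\ge p(x)$ between $k_i$ and $x$,
$$\eta_i\ge p(x)|x-k_i|/2\ge p(x)D_i/4,$$
so $p(x)\le16E$. It therefore suffices to prove $Z\le C(E+E^3)$.

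*Step 2: the configuration at a maximizing node.* Let $i$ attain $Z$, and let $j$ be the other end of its chosen cell. Translate, and reflect if necessary, so that $k_i=0$, $k_j=\delta>0$ and $B_i=[0,r]$. Put
$$\xi:=P_ir/\eta_i,\qquad W:=\delta\eta_j/r\ \ge\eta_j.$$
Then $Z=\xi\eta_i/D_i$, so by (13) we may assume $\xi\ge16$. Since $h_j\ge r/\delta$ on $[r,\delta]$, we have $\eta_j>0$ and
$$\eta_i\le4W.\tag{14}$$

Next, $A(P_i,P_j)\le2\eta_i/\delta=2P_ir/(\delta\xi)\le P_i/8$. By Lemma 2.1(a), $\ell:=\ln(P_i/P_j)\ge2$. Lemma 2.1(d) then gives
$$\xi\le4\ell r/\delta.\tag{15}$$
By Lemma 2.1(b) and (14),
$$\delta A(P_j,P_i)\le\frac{4\eta_i^2}{\delta P_i}=\frac{4\eta_ir}{\delta\xi}\le\frac{16\eta_j}{\xi}\le\eta_j.$$
The nodal equation at $j$ now shows that $j$ has a second neighbour $k_l=R>\delta$, with
$$(R-\delta)A(P_j,P_l)\ge\eta_j.\tag{16}$$
In particular $\eta_l>0$.

On $[0,R]$ we have $h_i+h_j\ge1-t/R$. On $[0,\max\{\delta,R/2\}]$ we have $h_i+h_j\ge1/2$. Since $\eta_i+\eta_j\le5W$ and $\nu(B_i)\ge\eta_i/4$, it follows that
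$$\int_0^R\Big(1-\frac tR\Big)d\nu(t)\le5W,\qquad\text{and}\qquad N\ge\frac R{20W},\quad M\ge\frac{\eta_i}{4r}\quad\text{on }B_i.\tag{17}$$

*Step 3: the case $\ln(P_l/P_j)\le\ell/2$.* Here $A(P_j,P_l)\le P_ie^{-\ell/2}$, and $P_i\le4\ell\eta_i/\delta$ by (15). Thus (16) and (17) give
$$e^{\ell/2}\le4\ell\,\frac{\eta_i}{r}\,\frac RW\le C\ell MN\qquad\text{on }B_i.$$
Hence $\xi\le4\ell\le C\Psi$ on $B_i$, and (13) gives $Z\le CE$.

*Step 4: the case $\ln(P_l/P_j)>\ell/2$.* By (16) and Lemma 2.1(d), $\eta_j\le8RP_l/\ell^2$ and $\eta_j\le16\eta_l/\ell$. Combining these with (15), we get
$$\xi^2W\le CRP_l,\qquad \xi W\le C\eta_l.\tag{18}$$
There are three possibilities.

(i) Suppose $r_l>R/\sqrt\xi$. We have $D_l\le D_i+R+r_l$, so the maximality of $Z$ gives
$$RP_l\le RZD_l/r_l\le2Z\sqrt\xi\,(D_i+R).$$
Insert this in (18), and use $Z=\xi\eta_i/D_i$ and (14). The result is
$$\sqrt\xi\le C\Big(1+\frac{\eta_i}{D_i}\,\frac RW\Big).$$
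Therefore, by (13) and (17),
$$Z\le C\frac{\eta_i}{D_i}+C\Big[\frac{\eta_i}{D_i}\Big(\frac RW\Big)^{2/3}\Big]^3\le C(E+E^3).$$

(ii) Suppose $r_l\le R/\sqrt\xi$ and $R\le2r$. Then $D_l\le5D_i$. By (14), (18) and (13),
$$Z\le4\xi W/D_i\le C\eta_l/D_l\le CE.$$

(iii) Suppose $r_l\le R/\sqrt\xi$ and $R>2r$. Let $z\in[R,R+r_l]$ be the right end of $B_l$, and let $y\in B_i$. Then $z-y\ge R/2$, and $B_l\subset[y,z]$ because $r_l\le R/4$. By (18), $\kappa:=\nu([y,z])\ge\eta_l/4\ge c\,\xi W$. Since $z-t\le(R-t)^++r_l$ on $[y,z]$, (17) gives
$$\int_y^z(z-t)^2\,d\nu(t)\le10R^2W+2r_l^2\kappa\le CR^2\kappa/\xi.$$
Thus $L\ge c\,\xi$ on $B_i$, and (13) gives $Z\le CE$. □

*Proof of Theorem 5.1* Theorem 3.1 gives convergence at almost every point of $\{f>0\}$, along all sequences with $|\Delta_n|\to0$.

Let $G=f\Psi$, with $G=0$ where $f=0$. By Lemma 5.1, $G\in L^1$. Hence almost every $x\in\{f=0\}$ satisfies $\int_{x-s}^{x+s}G=o(s)$ as $s\downarrow0$. Fix such an $x$.

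In the supremum defining $E$, the intervals with $|B|+\operatorname{dist}(x,B)\le s_0$ contribute an amount that tends to zero with $s_0$. The others contribute at most $s_0^{-1}\sup_{|B|\le|\Delta|}\int_BG$, which tends to zero with $|\Delta|$. Thus $E(x,|\Delta|)\to0$, and Proposition 5.1 gives $p_\Delta(x)\to0$. □

### 5.3 Failure below Finite Entropy

**Theorem 5.2** *Let $K=1$, and let $\psi:[0,\infty[\,\to[1,\infty[$ be non-decreasing with $\psi(t)=o(\ln t)$ as $t\to\infty$. There are a density $f$ with $\int f\psi(f)<\infty$ and strike sets $\Delta_n$, not necessarily nested, such that $|\Delta_n|\to0$ and*
$$\limsup_{n\to\infty}p_{\Delta_n}(x)=\infty$$
*on a set of positive measure.*

By Theorem 3.1, $f$ must vanish almost everywhere on this set. The construction uses a single concentration of mass to produce spikes at many places.

For an integer $J$ and $0<\theta<1/2$, let $u_{J,\theta}$ be the following function on $[0,1]$. It spreads mass $2^{-s}$ uniformly over $[s/J,(s+\theta)/J]$ for each $0\le s<J$, and mass $1$ uniformly over $[1-4^{-J},1]$.

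**Lemma 5.2** *There are absolute constants $c,J_0>0$ with the following property. Let $J\ge J_0$. Suppose that, after rescaling, $f=u_{J,\theta}+v$ on $[0,1]$, where $v\ge0$ and $\int_0^1v\le4^{-J}$, and that the price domain extends beyond $1$. Let $1/4\le x\le1/2$. For all sufficiently small $\epsilon>0$, any strike set having*
$$x-2\epsilon,\quad x-\epsilon,\quad x,\quad x+3/J,\quad 1,\quad 1+\epsilon,\quad 1+2\epsilon$$
*as consecutive nodes satisfies $p_\Delta\ge cJ$ on some interval $[x,x'[$ with $x'>x$.*

*Proof* Label the middle five nodes $i',i,j,l,l'$, and put $\beta=2^{-\lceil xJ\rceil}\le2^{-J/4}$. The piece of index $\lceil xJ\rceil$ lies in $[x,x+2/J]$, so $\eta_i\ge\beta/3$. The small pieces meeting the support of $h_j$ have total mass at most $4\beta$. For large $J$ we have $\delta_{jl}\ge1/4$, and hence
$$0<\eta_j\le4\beta+5\cdot4^{-J}\le5\beta,\qquad\eta_l\ge1/2.$$
Take $\epsilon\le\beta/J$ so small that $\eta_{i'},\eta_{l'}\le\beta/6$.

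The nodal equation at $l$ and Lemma 2.2(a) give $1\le20\beta+2(40\beta P_l)^{1/2}$. So $P_l\ge\Theta:=1/(640\beta)$ for large $J$. Lemma 2.2(d) applies with $X=1/(230\beta)$. For large $J$ it gives
$$P_j\le\Theta e^{-X}\le e^{-1/(300\beta)}.$$

Put $H=\max\{P_i,1\}$. By Lemma 2.1(d), $A(P_i,P_j)\le600\beta H$. The nodal equation at $i$ and Lemma 2.2(a) now give
$$\frac{2\beta}3\le\epsilon P_i+2\eta_{i'}+\frac3J\,600\beta H\le\frac\beta3+\frac{1801\beta H}J.$$
Hence $P_i=H\ge J/5403$ for large $J$. Since $P_j>0$, $p_\Delta$ is right-continuous at $x$, and the claim follows. □

*Proof of Theorem 5.2* We construct step functions $f_1,f_2,\dots$ with disjoint supports, all disjoint from $[9/10,1]$. The support of $f_n$ will have measure at most $2^{-n}/10$.

At stage $n$ put $\theta=2^{-n}/20$. Choose $J=J_n\ge\max\{n,J_0\}$ so large that
$$J/\theta\le4^J,\qquad \frac{3n}J\,\psi(4^J)\le2^{-n},\qquad \frac{3n}J\le2^{-n}\,\frac{k\,4^{-J_k}}{J_kN_k}\quad(k<n),\tag{19}$$
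where the $N_k$ come from the earlier stages. The middle condition can be met because $\psi(t)=o(\ln t)$.

Call an interval $[s/N_n,(s+1)/N_n]\subset[0,1]$ *free* if it misses $[9/10,1]$ and the earlier supports. Choose $N_n\ge n$ so large that the free intervals have total length at least $1/2$. On each free interval set
$$f_n(t)=\frac nJ\,u_{J,\theta}(N_nt-s),$$
and put $f_n=0$ elsewhere. Then $f_n\le4^J$ and $\int f_n\le3n/J\le2^{-n}$, and its support has measure at most $2\theta$.

Let $f$ be $\sum_nf_n$ plus the constant on $[9/10,1[$ that makes the total mass one. By (19), $\int f\psi(f)<\infty$.

Rescale a free interval of stage $n$ to $[0,1]$, and divide $f$ by $n/J_n$. The last condition in (19) shows that the later stages contribute mass at most $4^{-J_n}$, so Lemma 5.2 applies. The second quarters of the free intervals have total length at least $1/8$. For each $x$ in them, there is a strike set with $|\Delta|\le1/n$ and $p_\Delta\ge cn$ on some $[x,x'[$.

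Countably many of these half-open intervals cover the second quarters, so finitely many cover a set of measure at least $1/9$. List the corresponding strike sets for $n=1,2,\dots$ in succession. The points covered at infinitely many stages form a set of measure at least $1/9$, and the estimates are unbounded at each of them. □

## 6 Conclusions

The existence theory of Borwein *et al.* ([3], 2003) and Bose and Murray ([4], 2014) assigns an MEP density to every consistent set of call prices. We have shown that this density converges in $L^1$ to the underlying risk-neutral density, however the strikes fill the price domain. It also converges to the Breeden–Litzenberger value at each interior price where that value exists and is positive.

Stronger forms of convergence are limited by the zeros of the density, which are also the source of non-strictly-convex data. On a bounded domain, finite entropy is the sharp integrability condition for almost everywhere convergence. Lipschitz continuity is the sharp modulus of continuity for uniform convergence.

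Three questions remain open. We do not know whether finite entropy can be dropped from Theorem 5.1 when the strike sets are nested. We have not proved that theorem for $K=\infty$. Finally, our arguments use the three-term structure of (2), so a version of Theorem 3.1 for higher-order spline moments, or for several assets, would need a different method.
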